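# The Gradient of Noncommutative Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic gradient ∇AMC lists the model counts of a formula conditioned on each literal. In a commutative semiring, backpropagation obtains the whole list for a constant times the cost of one count. The definition also makes sense for matrices, languages and other noncommutative labels, and we ask whether the constant overhead survives. It does not. Across a broad class of semirings, the worst-case overhead on $n$ variables is constant if multiplication commutes and $\Theta(n)$ otherwise. For structured circuits of bounded width, we determine the cost on every vtree up to a constant factor. For nonnegative $k\times k$ matrices, the overhead in scalar additions and multiplications is $\Theta(\min(n,k^2))$. With subtraction and inversion, a circuit of linear size can still have a gradient of complexity $\Omega(n\log n)$. Hence the Baur–Strassen theorem is false for the partial derivations of the free algebra, over every field. For division-free circuits, this last gap is polynomial unless the noncommutative permanent has subexponential size.

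## 1 Introduction

Algebraic model counting (AMC) sums over the models of a formula in a semiring (Kimmig, Van den Broeck, and De Raedt 2017). Maene and De Raedt (2025) define its gradient as the vector of all conditioned counts, relate this vector to semiring derivations, and compute it in linear time on a tractable circuit. Like most work on AMC, they assume that multiplication commutes.

That assumption looks removable. Conditionals and derivations are meaningful without it, once the variables have an order. Their algorithm treats a product node by combining cumulative products from the left and from the right, which can be done without reordering any factors. There are also reasons to want the extension. With matrix labels, AMC runs a weighted automaton over all sequences that satisfy a constraint. With languages as labels, it collects the outputs of a transducer on those sequences.

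We therefore ask: *is the gradient still as cheap as the count when the labels do not commute?* It is known from parsing that the usual backward pass breaks down in this setting (Goodman 1998; Gildea 2020). This leaves open whether another algorithm can replace it, and we know of no earlier superconstant lower bound on the overhead.

We show that no linear-time replacement exists. The hard formula only tests whether a bit string is a palindrome. Table 1 collects the bounds for it.

| Labels | Operations | Count | Gradient |
|---|---|---|---|
| Commutative semiring | $\oplus,\otimes$ | $O(n)$ | $O(n)$, known |
| Noncommutative, non-saturating semiring | $\oplus,\otimes$ | $O(n)$ | $\Theta(n^2)$ |
| Nonnegative $k\times k$ matrices | scalar $+,\times$ | $O(nk^3)$ | $\Theta(nk^3\min(n,k^2))$ |
| Triangular $2\times2$ matrices | $+,-,\times$, inverse | $O(n)$ | $\Omega(n\log n)$ |
| Free algebra over a field | $+,-,\times$, scalars | $O(n)$ | $\Omega(n\log n)$ |

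*Table 1: Cost of AMC and ∇AMC for the palindrome formula on $n$ variables.*

Our contributions are as follows.

1. We prove that commutativity is necessary and sufficient for a cheap gradient in every non-saturating semiring. Without it, evaluating the conditionals one at a time is asymptotically optimal in the worst case.
2. We give a backward pass for structured circuits whose cost depends on how often the paths of the vtree change direction. At bounded width it is optimal on every vtree.
3. We show that access to the entries of matrix labels does not help a monotone algorithm beat the better of forward and reverse mode.
4. We disprove the noncommutative Baur–Strassen inequality for derivations, with no restriction on the circuits. We also reduce a polynomial gap to exponential hardness of the noncommutative permanent.

## 2 Preliminaries

### 2.1 Algebra

A semiring $(A,\oplus,\otimes,0,1)$ has a commutative addition and an associative multiplication that distributes over it on both sides. The element $0$ is absorbing. We write $ab$ for $a\otimes b$ and do not assume $ab=ba$.

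**Definition 2.1 (Non-saturating Semiring).** A semiring is *non-saturating* if one of the following holds.

- (i) The elements $0,\ 1,\ 1\oplus1,\dots$ are pairwise distinct.
- (ii) Addition is idempotent, and some $t\in A$ satisfies $t^i\oplus t^d\ne t^d$ for all $i>d\ge0$.

Matrices over the natural, nonnegative real or complex numbers satisfy (i). Languages under union and concatenation satisfy (ii), as do matrices over the Viterbi and tropical semirings. Finite semirings are excluded.

### 2.2 Algebraic Model Counting

Fix variables $v_1<\dots<v_n$ and let $\mathcal L$ be their literals. We read a model $I$ as the word $I_1\cdots I_n$ of its literals in this order.

**Definition 2.2 (Count and Gradient).** For a labelling $\alpha:\mathcal L\to A$, put
$$\mathrm{AMC}(\phi;\alpha)=\bigoplus_{I\models\phi}\alpha(I_1)\cdots\alpha(I_n).$$
The conditional $\mathrm{AMC}(\phi|\ell;\alpha)$ is the same sum over the models containing $\ell$, with the factor $\alpha(\ell)$ erased. The gradient $\nabla\mathrm{AMC}(\phi;\alpha)$ is the vector of all $2n$ conditionals.

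Viewing the labels as noncommuting indeterminates, we have
$$\mathrm{AMC}(\phi|\ell)=\partial_\ell\,\mathrm{AMC}(\phi).$$
Here $\partial_\ell$ is the derivation that sends $\ell$ to $1$ and all other literals to $0$, with product rule $\partial(fg)=\partial(f)g\oplus f\partial(g)$. It is also called the Hausdorff derivative (see Rota, Sagan, and Stein 1980).

### 2.3 Circuits

**Definition 2.3 (Ordered Circuit).** An *ordered circuit* has literals as leaves and binary $\land$- and $\lor$-nodes, and its root mentions every variable. It must have three properties.

- *Smoothness:* the children of an $\lor$-node mention the same variables.
- *Determinism:* the children of an $\lor$-node have no common model.
- *Order:* at an $\land$-node, every variable of the left child precedes every variable of the right child.

Its size is the number of internal nodes.

By induction, evaluating an ordered circuit in $A$ gives its AMC. Setting $\alpha(\ell)=1$ and $\alpha(\neg\ell)=0$ gives one conditional. So for a circuit of size $s$, *forward mode* computes the gradient in at most $2ns$ operations.

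A *program* is any straight-line computation with binary gates $\oplus$ and $\otimes$, whose inputs are the labels and the constants $0,1$. It must be correct for all labellings in the given semiring. It need not resemble the original circuit, and the time spent finding it is not counted. Sections 5 and 6 allow further operations.

## 3 Conditionals without Commutativity

For even $n$, define
$$\mathrm{PAL}_n=\bigwedge_{i=1}^{n/2}(v_i\leftrightarrow v_{n+1-i}).$$
It has an ordered circuit of size at most $5n/2$, built from the centre outwards:
$$C_i=(v_i\land C_{i+1}\land v_{n+1-i})\lor(\neg v_i\land C_{i+1}\land\neg v_{n+1-i}),$$
where the innermost level omits $C_{i+1}$.

**Example 1.** The conditional of $\mathrm{PAL}_4$ on $v_2$ is
$$\alpha(v_1)\,\alpha(v_3)\,\alpha(v_4)\ \oplus\ \alpha(\neg v_1)\,\alpha(v_3)\,\alpha(\neg v_4).$$
Backpropagation first stores $\alpha(v_1)\alpha(v_4)\oplus\alpha(\neg v_1)\alpha(\neg v_4)$ at the inner node. It would then have to insert $\alpha(v_3)$ into the middle of both summands, which multiplication cannot do.

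The following theorem shows that every program pays for this obstacle.

**Theorem 1.** *Let $A$ be a non-saturating semiring.*

1. *If $A$ is commutative, every ordered circuit of size $s$ has a program for ∇AMC with $O(s)$ gates.*
2. *Otherwise, every program for $\nabla\mathrm{AMC}(\mathrm{PAL}_n)$, with $n\ge4$, has at least $n^2/4$ gates.*

The first part is algebraic backpropagation (Maene and De Raedt 2025). The second follows from a more general bound. For a matching $M$ on $\{1,\dots,n\}$, let
$$\phi_M=\bigwedge_{\{a,b\}\in M}(v_a\leftrightarrow v_b),$$
and let $c_j$ count the pairs of $M$ with $a<j<b$.

**Lemma 1.** *In a noncommutative, non-saturating semiring, every program for $\nabla\mathrm{AMC}(\phi_M)$ has at least $n-2+\sum_jc_j$ gates.*

The proof is in the appendix. The idea is that a gate spanning the erased variable $v_j$ is useless for conditioning on any other variable, and that each pair crossing $j$ requires one more such gate.

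*Proof of Theorem 1, part 2.* For $\mathrm{PAL}_n$ we have $c_j=\min(j-1,n-j)$. Lemma 1 gives $n^2/4+n/2-2$ gates. ∎

## 4 Computing ∇AMC on a Vtree

The circuit for $\mathrm{PAL}_n$ alternates between multiplying on the left and on the right. For structured circuits, such alternations account for the entire cost.

A *vtree* $T$ is a full binary tree whose leaves are the variables (Pipatsrisawat and Darwiche 2008). We take them to be $v_1,\dots,v_n$ from left to right. An ordered circuit has *width $w$ on $T$* if it assigns at most $w$ subcircuits, called states, to each node of $T$ as follows. The states of a leaf are its two literals. Each state of an internal node is a disjunction of distinct conjunctions $g\land h$, where $g$ is a state of the left child and $h$ is a state of the right child. The output is a state of the root.

**Definition 4.1 (Run Number).** Write the path from the root to a leaf $v$ as a word over {left, right}. Let $\mathrm{run}(v)$ be its number of maximal constant blocks, or *runs*. Put $R(T)=\sum_v\mathrm{run}(v)$.

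**Theorem 2.** *Let $T$ be a vtree with $n\ge3$ leaves.*

1. *In every semiring, the gradient of a circuit of width $w$ on $T$ can be computed with $O(w^3n+w^2R(T))$ gates.*
2. *There is a circuit of width $4$ on $T$ whose gradient needs at least $R(T)/3-2$ gates in every noncommutative, non-saturating semiring.*

At any fixed width $w\ge4$, the worst-case cost is thus $\Theta(R(T))$. This is $\Theta(n)$ for the right-linear vtree of an OBDD, $\Theta(n\log n)$ for a complete binary vtree, and $\Theta(n^2)$ for a zigzag.

*Proof of part 1.* Conditioning changes values only along the path from one leaf to the root. Let $u$ be a node on this path, let $p$ be its parent, and let $x_u,x_p$ be their new vectors of state values.

If $u$ is a right child, then $x_p=E_ux_u$ as column vectors. If $u$ is a left child, then $x_p=x_uE_u$ as row vectors. In both cases, each entry of $E_u$ is a sum of at most $w$ unconditioned state values of the sibling of $u$. Matrix multiplication is associative over every semiring, so the matrices along a run can be multiplied in advance.

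Algorithm 1 does this. Steps 1 and 2 cost $O(w^3)$ per node. Step 3 performs $\mathrm{run}(v)$ matrix–vector products for each literal of $v$. ∎

> **Algorithm 1: Ordered Backpropagation**
>
> 1. Evaluate the circuit and form the matrices $E_u$.
> 2. Visit each non-root node $u$ of $T$, parents first. Let $p$ be its parent.
>    - If the edge from $p$ to $u$ starts a run, set $\mathrm{top}(u)=p$ and $P_u=E_u$.
>    - Otherwise set $\mathrm{top}(u)=\mathrm{top}(p)$. Set $P_u=P_pE_u$ for a right child and $P_u=E_uP_p$ for a left child.
> 3. For each literal $\ell$, let $u$ be its leaf and $x$ the unit vector of $\ell$.
>    - Until $u$ is the root, replace $x$ by $P_ux$ for a right child or by $xP_u$ for a left child, and move to $\mathrm{top}(u)$.
>    - Return the entry of $x$ at the output state.

Part 2 is proved in the appendix.

## 5 Matrix Semirings

Theorem 1 treats labels as indivisible. An implementation with $k\times k$ matrices can instead work on their entries, which commute. For matrix labels,
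$$\mathrm{AMC}(\phi|\ell)_{ab}=\sum_{c=1}^k\frac{\partial\,\mathrm{AMC}(\phi)_{ab}}{\partial\,\alpha(\ell)_{cc}}.$$
So $k^2$ ordinary backward passes give the gradient, one for each entry $(a,b)$. A single scalar loss still needs only one pass. The extra cost arises when the conditionals are wanted as full matrices.

Choosing between this method and forward mode takes $O(sk^3\min(n,k^2))$ scalar additions and multiplications on a circuit of size $s$. The next theorem shows that this cannot be improved in general.

**Theorem 3.** *Let $k\ge1$, let $4$ divide $n$, and label the literals by nonnegative real $k\times k$ matrices. Computing all entries of $\nabla\mathrm{AMC}(\mathrm{PAL}_n)$ with scalar $+$, $\times$ and nonnegative constants requires at least*
$$\tfrac15\,k^3\,\min\!\left(\tfrac n2,k^2\right)\left(\tfrac n4-2\log_2n-2\right)$$
*multiplications. The same holds in the Viterbi semiring, with $\max$ in place of $+$.*

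*Proof.* In the appendix. ∎

The overhead is therefore constant at $k=1$ and reaches that of forward mode at $k\approx\sqrt n$.

## 6 Subtraction and Cancellation

The arguments so far use that terms never cancel. In a ring they can. Moreover, Maene and De Raedt (2025) show that dividing out factors simplifies the commutative backward pass. Neither operation restores a constant overhead.

**Theorem 4.** *Let $\mathbb F$ be an infinite field, let $A$ be the ring of upper triangular $2\times2$ matrices over $\mathbb F$, and let $4$ divide $n$. Consider a program with addition, subtraction, multiplication, inversion and arbitrary constants from $A$. Suppose that it is defined on some labelling and computes $\nabla\mathrm{AMC}(\mathrm{PAL}_n)$ whenever it is defined. Then it has at least*
$$\frac n4\log_2\frac n4$$
*gates.*

*Proof.* In the appendix. ∎

Baur and Strassen (1983) proved that all partial derivatives of a commutative polynomial cost at most a constant times as much as the polynomial. Write $L(\cdot)$ for the minimum size of a noncommutative arithmetic circuit over $\mathbb F$, with binary gates and arbitrary scalars.

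**Corollary 1.** *Over every field, there are multilinear noncommutative polynomials $f$ in $2n$ variables with*
$$L(f)=O(n),\qquad L(\partial_1f,\dots,\partial_{2n}f)=\Omega(n\log n).$$

*Proof.* Take $f=\mathrm{AMC}(\mathrm{PAL}_n)$. A circuit for its derivatives can be evaluated on triangular matrices over an infinite extension field, so Theorem 4 applies. ∎

We do not obtain an unconditional polynomial gap for these unrestricted circuits. We show that one follows from exponential hardness of either of two standard noncommutative polynomials:
$$\mathrm{per}_N=\sum_{\pi\in S_N}x_{1\pi(1)}\cdots x_{N\pi(N)},\qquad \mathrm{copy}_N=\sum_{u\in\{x,y\}^N}uu.$$

**Theorem 5.** *Fix a field. Suppose that, for some $\delta>0$ and infinitely many $N$, $L(\mathrm{per}_N)$ or $L(\mathrm{copy}_N)$ is at least $2^{\delta N}$. Then there are $\varepsilon>0$ and ordered circuits $C$ of arbitrarily large size $s$ with*
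$$L(\nabla\mathrm{AMC}(C))>s^{1+\varepsilon}.$$

The reason is that a gradient can erase a letter inside a word, after which the letter can be written again at the front. Cheap gradients would therefore make reordering cheap. The proof is in the appendix.

## 7 Related Work

**Semirings & Backward Passes.** Linear-time conditionals in the commutative case go back to Darwiche (2001, 2003), with algebraic versions by Shih et al. (2019) and Maene and De Raedt (2025). In parsing, Goodman (1998) represents noncommutative outside values by pairs of left and right contexts. Gildea (2020) treats them as functions and discusses the absence of a general efficient outside algorithm for semirings. These two works are closest to our question. Our bounds concern the conditionals themselves, so they hold however contexts are represented. Kulikov et al. (2019) separate commutative from noncommutative computation for a different batch problem, dense linear operators, by an inverse-Ackermann factor.

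**Noncommutative Circuits.** Palindromes and the rank of coefficient matrices were used by Nisan (1991). Chatterjee and Hrubeš (2023) prove a Baur–Strassen theorem for homogeneous circuits and derivatives that erase the *first* letter. Corollary 1 concerns erasure at any position, which is the operation that obeys the product rule. Raz (2026) and Shastri and Willumsgaard (2026) prove polynomial lower bounds for individual polynomials. In our example, the polynomial and each single derivative have linear size. A recent preprint (arXiv:2612.06725) announces exponential lower bounds for noncommutative circuits. We do not use it, and have not verified whether it supplies the hypothesis of Theorem 5. If it does, that theorem becomes unconditional.

**Proof Techniques.** Lemma 1 uses a standard fooling set. Theorem 3 follows the parse-tree weighting method of Jerrum and Snir (1982). Theorem 4 adapts the determinant argument of Morgenstern (1973), with coefficient rank in place of absolute value. Theorem 5 uses matrix substitution as in Carmosino et al. (2018), and a block decomposition of the permanent related to those of Hrubeš, Wigderson, and Yehudayoff (2011) and Brand et al. (2026).

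## 8 Conclusion

The constant overhead of the algebraic gradient depends on commutativity. Without subtraction, we obtained tight bounds in terms of the number of variables, the shape of the vtree and the matrix dimension. With subtraction the overhead remains unbounded, but the complexity of the palindrome gradient is only located between $\Omega(n\log n)$ and $O(n^2)$. Closing that gap and treating finite noncommutative semirings remain open.

## Appendix

### Proofs for Section 3

Expand each gate of a program formally into a sum of words over $\mathcal L$. Its *language* is the set of words that occur. Let $W_\ell$ be the set of models containing $\ell$, written as words with $\ell$ erased.

**Lemma 2.** *If a gate computes $\mathrm{AMC}(\phi|\ell)$ in a noncommutative, non-saturating semiring, then its language is $W_\ell$.*

*Proof.* Let $p$ be the formal expansion of the gate. For a set $X$ of literals, label $X$ by an element $t$ and all other literals by $0$. Correctness gives
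$$\bigoplus_i d_i\,t^i=d\,t^{n-1}.\tag{1}$$
Here $d_i$ counts the words of $p$ of length $i$ over $X$, with multiplicity, and $d$ counts the words of $W_\ell$ over $X$.

A nonempty sum of ones is nonzero in both cases of Definition 2.1. Taking $t=1$ shows that $p$ has a word over $X$ if and only if $W_\ell$ does.

In case (i), let $t$ range over the natural numbers. Then (1) is an identity of integer polynomials, so $d_{n-1}=d$ and all other $d_i$ vanish. In case (ii), take the element $t$ of the definition. If $d_i>0$, then (1) and idempotence give $t^i\oplus t^{n-1}=t^{n-1}$, so $i\le n-1$.

Thus each word of $p$ has length at most $n-1$ and contains all letters of some word of $W_\ell$. It is therefore a rearrangement of that word. Conversely, each $u\in W_\ell$ has a rearrangement in $p$. In case (i) it has exactly one, with multiplicity one.

Suppose that $x$ precedes $y$ in $u$ but follows it in a rearrangement occurring in $p$. Label $x,y$ by arbitrary $a,b\in A$, the other letters of $u$ by $1$, and everything else by $0$. In case (i), correctness gives $ba=ab$. In case (ii), it gives $ab\oplus ba=ab$, and exchanging $a$ and $b$ again yields $ab=ba$. Both contradict noncommutativity. ∎

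**Proof of Lemma 1.** Remove gates with empty language, bypassing any sum that loses a child. Fix $1<j<n$ and consider the output for $v_j$. By Lemma 2, its language is $W_{v_j}$.

If a gate $g$ feeds this output, there are words $x,y$ such that $xuy\in W_{v_j}$ for every word $u$ of $g$. So all words of $g$ have the same sequence of variables. That sequence is a contiguous part of
$$v_1\cdots v_{j-1}v_{j+1}\cdots v_n.$$
Say that such a gate *straddles $j$* if its sequence contains $v_{j-1}v_{j+1}$. These two variables are adjacent only when $v_j$ is the one erased. Hence no gate straddles two different indices.

Descend from the output through gates that straddle $j$. At a sum, both children straddle, and we choose one. At a product, either exactly one child straddles and we follow it, or the children meet between $v_{j-1}$ and $v_{j+1}$ and we stop. Every descent ends at such a product. If $h$ sum gates straddle $j$, there are at most $2^h$ descents.

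The words generated along one descent form a set $UV$, where the words of $U$ are on $v_1,\dots,v_{j-1}$ and those of $V$ are on $v_{j+1},\dots,v_n$. The union of these sets is $W_{v_j}$.

For $\sigma\in\{0,1\}^{c_j}$, assign the values $\sigma$ to the pairs crossing $j$ and make all other variables true. Splitting at $j$ gives a word $x_\sigma y_\sigma\in W_{v_j}$. For $\sigma\ne\tau$, the word $x_\sigma y_\tau$ violates an equality. So each set $UV$ contains at most one of these $2^{c_j}$ words, and $h\ge c_j$.

At least $c_j+1$ gates therefore straddle $j$. Summing over $j$ proves the lemma. ∎

### Proofs for Section 4

**Proof of Theorem 2, part 2.** For an internal node $u$ of $T$, let $\lambda(u)$ be the index of the last leaf below its left child. This is a bijection from the internal nodes to $\{1,\dots,n-1\}$.

Let $u$ be an internal node with parent $p$. If $u$ is a left child, its right subtree has $\lambda(p)-\lambda(u)$ leaves. If $u$ is a right child, its left subtree has $\lambda(u)-\lambda(p)$ leaves. In both cases, these are exactly the leaves whose path changes direction at $u$. Summing over all such $u$,
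$$\sum_u|\lambda(p)-\lambda(u)|=R(T)-n.$$

The pairs $\{\lambda(p),\lambda(u)\}$ form a tree of maximum degree at most three, so they can be partitioned into three matchings. Let $M$ be one of greatest total length. A pair $a<b$ contributes $b-a-1$ to $\sum_jc_j$, and $|M|\le n/2$. By Lemma 1, the gradient of $\phi_M$ needs at least
$$n-2+\frac{R(T)-n}{3}-\frac n2\ \ge\ \frac{R(T)}3-2$$
gates.

It remains to build a circuit of width $4$ for $\phi_M$. Let $u$ be an internal node with leaves $v_a,\dots,v_b$. The indices $a,\dots,b-1$ are the $\lambda$-values of the internal nodes in its subtree. A pair of $M$ with exactly one end in $[a,b]$ must therefore come from the edge above $u$, or else contain $b$. There are at most two such pairs. Call their ends in $[a,b]$ the *boundary variables* of $u$.

Give $u$ one state for each assignment to its boundary variables. The state asserts that assignment together with all equalities inside $[a,b]$. It is the disjunction of those conjunctions of child states that satisfy the equalities joining the two children and have the required boundary values. Distinct states of a node exclude each other, so the disjunction is deterministic. The single state of the root is $\phi_M$. ∎

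### Proofs for Section 5

In this proof and the next, put $m=n/4$ and $r=n/2$. The positions $m+1,\dots,3m$ are the *middle*. The $m$ pairs $\{i,n+1-i\}$ with $i\le m$ are the *chords*.

**Proof of Theorem 3.** Set the labels of the negative middle literals to zero. Keep only the outputs for the $r$ positive middle literals, and remove gates that are identically zero.

*Terms.* For a middle position $j$, arrange the positions other than $j$ on a path. Place a *bond* between each two consecutive positions and one at each end. A *term* consists of the erased position $j$, a truth value for each chord, and an index in $\{1,\dots,k\}$ for each bond. It determines a monomial with one matrix entry from every position except $j$. The output $(j,a,b)$ is the sum of the monomials of the terms with erased position $j$ and end indices $a,b$.

The formal expansion of each output has exactly these monomials. For $+$ and $\times$, this holds because polynomials that agree on nonnegative inputs are equal. For $\max$ and $\times$, taking logarithms and scaling the inputs shows that the two sets of exponent vectors have the same convex hull. This hull is a 0/1 polytope, whose only integer points are its vertices, so the two sets are equal.

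If a gate $g$ feeds an output, then one fixed monomial times any monomial of $g$ is a monomial of that output. Hence all monomials of $g$ use the same set of positions, its *scope*. They also agree on the index of each boundary bond of the scope, meaning a bond incident with exactly one of its positions. Likewise, they agree on the truth value of each chord with exactly one end in the scope.

*Weights.* For each term, fix a parse tree that produces its monomial, keeping one child at each sum and both at each product. We only consider products whose two children have nonempty scopes. Within a parse tree these gates are distinct, since their scopes differ.

Let $g$ be such a gate in a tree with erased position $j$. Let $S_1,S_2$ be the scopes of its children and $S=S_1\cup S_2$. Define three quantities:

- $\beta$ is the number of bonds on the boundary of $S_1$ or $S_2$.
- $c$ is the number of chords that $g$ *closes*, meaning that one end is in $S_1$ and the other in $S_2$.
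- $z=r$ if $S$ is *central*, meaning that it contains every middle position except $j$. Otherwise $z=1$.

Give $g$ the weight $z\,k^\beta2^c$.

Choose a term uniformly at random. Given $j$, its tree can contain $g$ only if $\beta$ indices and $c$ truth values take prescribed values. This has probability at most $k^{-\beta}2^{-c}$. If $g$ is central for $j$, it cannot occur with another erased position. So each gate contributes at most $1$ to the expected weight of the tree. It suffices to prove that every tree has weight at least the claimed bound.

*The weight of one tree.* Let $\rho(S)$ be the number of maximal intervals of $S$ on the path. Then $S$ has $2\rho(S)$ boundary bonds. Each bond counted by $\beta$ lies on the boundary of exactly two of $S_1,S_2,S$. Therefore
$$\beta=\rho(S_1)+\rho(S_2)+\rho(S)\ge3.$$

Call a scope *linked* if it contains both ends of a chord. A linked scope that is not central has $\rho\ge2$. Put $\mu=\min(r,k^2)$ and $U=k^3\mu$. We use three estimates.

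1. *A gate with a linked child has weight at least $cU$.* Either it is central, or $\beta\ge5$. So its weight is at least $2^cU$.
2. *A gate with two linked children has weight at least $kU$.* At most one child is central, so $\beta\ge4$. If the gate itself is not central, then $\beta\ge6$.
3. *A gate with $c\ge c_0:=4+2\log_2\mu$ has weight at least $cU$.* Indeed, $2^{c/2}\ge c$ and $2^{c/2}\ge\mu$.

Let $p$ be the number of linked gates in the tree that have no linked child. The linked gates form a rooted subtree with $p$ leaves, so $p-1$ of them have two linked children.

Each chord is closed at exactly one gate, and that gate is linked. Estimates 1 and 3 cover all but at most $pc_0$ chords. Together with estimate 2, the total weight $W$ satisfies
$$W\ge(m-pc_0)U,\qquad W\ge(p-1)kU.$$
We have $c_0\le4+4\log_2k\le4k$. Adding four times the second inequality to the first gives $5W\ge(m-c_0)U$. Finally, $\mu\le n/2$ gives $c_0\le2\log_2n+2$. ∎

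### Proofs for Section 6

**Proof of Theorem 4.** Run the program on the generic labels
$$\alpha(\ell)=\begin{pmatrix}a_\ell&b_\ell\\0&d_\ell\end{pmatrix}.$$
The program is defined and correct on a nonempty Zariski-open set. Since $\mathbb F$ is infinite, it is defined and correct on the generic labels too.

At every gate, the upper left entry lies in $\mathbb F(\mathbf a)$ and the lower right entry lies in $\mathbb F(\mathbf d)$. Call a function *separated* if it has the form $u(\mathbf a)w(\mathbf d)$. The *rank* of an element of $\mathbb F(\mathbf a)\otimes_{\mathbb F}\mathbb F(\mathbf d)$ is the least number of separated functions that sum to it. For a polynomial, this is the rank of its coefficient matrix, with rows indexed by monomials in $\mathbf a$ and columns by monomials in $\mathbf d$.

For middle positions $i,j$, define
$$J_{ji}=\frac{\partial\,\mathrm{AMC}(\mathrm{PAL}_n|v_j)_{12}}{\partial b_{v_i}}.$$
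We compare two bounds on the rank of the minors of $J$.

*Upper bound.* Suppose the program has $s$ gates. The upper right entries of a sum or difference, a product, and an inverse are
$$b\pm b',\qquad ab'+bd',\qquad -\frac b{ad}.$$
So derivatives with respect to $\mathbf b$ propagate linearly through the program, with a separated weight on each edge. The entry $J_{ji}$ is the sum of the weights of all paths from input $v_i$ to output $v_j$.

By the Lindström–Gessel–Viennot lemma, a minor of such a path matrix is a signed sum of the weights of the families of vertex-disjoint paths joining the chosen inputs to the chosen outputs (Lindström 1973; Gessel and Viennot 1985). Each family has a separated weight. It uses at most one incoming edge at each gate, and can be recovered from those choices by tracing back from the outputs. There are thus at most $2^s$ families, and every minor of $J$ has rank at most $2^s$.

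*Lower bound.* The $m$ outer levels of the palindrome multiply every entry of the Jacobian by the same factor. That is, $J=\Phi J'$, where
$$\Phi=\prod_{i=1}^m\left(a_{v_i}d_{v_{n+1-i}}+a_{\neg v_i}d_{\neg v_{n+1-i}}\right)$$
and $J'$ is the corresponding Jacobian for the palindrome on the middle variables.

Set $a_\ell=d_\ell=1$ for positive middle literals and $a_\ell=d_\ell=0$ for negative ones. This turns $J'$ into the all-ones matrix minus the identity, which has matrix rank at least $r-1$. So for each $t\le r-1$, the matrix $J'$ has a nonzero $t\times t$ minor $\Delta$. The corresponding minor of $J$ is $\Phi^t\Delta$.

Choose $t$ with $r/2<t+1\le r$ such that all $\binom ti$, $0\le i\le t$, are nonzero in $\mathbb F$. In characteristic zero, take $t=r-1$. In characteristic $p$, let $p^e\le r<p^{e+1}$ and take $t+1=\lfloor r/p^e\rfloor p^e$. Then Lucas's theorem gives the required property.

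By the binomial theorem, the $t$-th power of each factor of $\Phi$ has rank $t+1$. These $m$ factors and $\Delta$ use disjoint variables, so their ranks multiply. Hence
$$2^s\ \ge\ (t+1)^m\ \ge\ (n/4)^{n/4}.\qquad∎$$

For Theorem 5, call a polynomial *positional* on disjoint alphabets $X_1,\dots,X_d$ if all its words belong to $X_1\cdots X_d$. Let (H) be the negation of the theorem's conclusion:

> **(H)** For every $\varepsilon>0$, ordered circuits $C$ of size $s$ satisfy $L(\nabla\mathrm{AMC}(C))=O(s^{1+\varepsilon})$.

**Lemma 3.** *Assume (H) and fix $d$. Let $f$ be positional of degree $d$, with $L(f)\le s$ and at most $s$ letters in total. Then any polynomial obtained by permuting its $d$ positions has size $O(s^2)$.*

*Proof.* We may assume $f\ne0$. We first express $f$ as the count of an ordered circuit.

From each gate of a circuit for $f$, retain the constant term and the components in $X_a\cdots X_b$ for $a\le b$. This gives a circuit of size $O(d^3s)$ in which every gate has a type $[a,b]$. Each gate is a letter, a product of gates of adjacent types, or a combination $\lambda g+\mu h$ of two gates of the same type.

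Treat the letters as Boolean variables. For each combination, introduce two new variables $e,e'$ and replace it by $(g\land e)\lor(h\land e')$. Replace products by conjunctions. Order the variables by listing, for $b=1,\dots,d$, first $X_b$ and then the new variables of gates whose type ends at $b$, children before parents. Every conjunction now has the order property.

Next, pad with negative literals so that each node mentions the whole interval between its first and last variable. At a conjunction, fill the gap between its children. At a disjunction, extend both children to the same interval. Extend the root to all variables. Each padding is a conjunction of $O(\log s)$ precomputed dyadic intervals of negative literals.

The result is smooth and has size $O(s\log s)$. It is deterministic because one branch of each disjunction forces its variable $e$ and the other forces $\neg e$. So it is an ordered circuit.

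Label each letter by itself, each pair $e,e'$ by the corresponding $\lambda,\mu$, and each negative literal by $1$. The count is then $f$, and the conditional on a letter $x$ is $\partial_xf$. By (H), the polynomial
$$\sum_{x\in X_i}x\,\partial_xf$$
has size $O(s^{1+\eta})$ for any fixed $\eta>0$. It is $f$ with position $i$ moved to the front.

Any permutation is a sequence of at most $d$ such moves. Choosing $\eta$ with $(1+\eta)^d\le2$ completes the proof. ∎

**Proof of Theorem 5.** We assume (H) and show that both polynomials have size $2^{o(N)}$. Fix an integer $q\ge2$ and put $b=\lceil N/q\rceil$. Constant factors below may depend on $q$.

*The copy polynomial.* Split $u$ into blocks $u_1,\dots,u_q$ of length at most $b$. The positional polynomial
$$\sum_u y_{1,u_1}\cdots y_{q,u_q}\,z_{q,u_q}\cdots z_{1,u_1}$$
has size $O(2^b)$, by building it from the centre outwards. Reverse its last $q$ positions using Lemma 3, then substitute the word $u_i$ for both $y_{i,u_i}$ and $z_{i,u_i}$. This computes $\mathrm{copy}_N$ with $O(4^b)$ gates.

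*The permanent.* Padding with an identity block, assume $N=qb$. Split the rows into consecutive groups $G_1,\dots,G_q$ and the columns into groups $B_1,\dots,B_q$, all of size $b$. Introduce a letter $y_{g,h,D}$ for each $g,h\le q$ and $D\subseteq B_h$. Put
$$Q=\prod_{h=1}^q\ \sum_{D_1\sqcup\dots\sqcup D_q=B_h}y_{1,h,D_1}\cdots y_{q,h,D_q}.$$
This polynomial is positional of degree $q^2$. Dynamic programming over subsets computes it with $O(3^b)$ gates. By Lemma 3, we can sort its positions by $(g,h)$ and obtain a circuit of size $O(9^b)$ for
$$Q'=\sum_{C_1\sqcup\dots\sqcup C_q=[N]}\ \prod_{g=1}^q\ \prod_{h=1}^q y_{g,h,\,C_g\cap B_h}.$$

There are $K\le(eq)^b$ subsets of $[N]$ of size at most $b$. For $|C|=b$, let $p_{g,C}$ be the permanent on rows $G_g$ and columns $C$, with factors in row order. Dynamic programming computes all these polynomials with $O(NK)$ gates.

Substitute for $y_{g,h,D}$ a $K\times K$ matrix indexed by those subsets, with the following nonzero entries.

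- If $h<q$, the entry $(C,C\cup D)$ is $1$ whenever $|C\cup D|\le b$.
- If $h=q$, the entry $(C,\varnothing)$ is $p_{g,C\cup D}$ whenever $|C\cup D|=b$.

Starting from $\varnothing$, the letters of row group $g$ accumulate $C_g$. They return to $\varnothing$ with the factor $p_{g,C_g}$ if $|C_g|=b$, and give zero otherwise. The $(\varnothing,\varnothing)$ entry of $Q'$ is therefore
$$\sum_{\substack{C_1\sqcup\dots\sqcup C_q=[N]\\|C_g|=b}}p_{1,C_1}\cdots p_{q,C_q}=\mathrm{per}_N.$$
The resulting circuit has size $O(9^bK^3+NK)=O\big((9e^3q^3)^{b}\big)$.

Since $q$ is arbitrary, both polynomials have size $2^{o(N)}$. This contradicts the hypothesis. ∎
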